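# Minimax Rates for Heterogeneous Restricted Mean Survival Time Under Proportional Hazards Censoring: More Censoring Can Help

Claude

*Autonomous unpublished manuscript*

The heterogeneous restricted mean survival time (hRMST) can be estimated without a model for the event time when the censoring time follows a log-linear Cox model. In this paper, we determine how far log-linearity can be relaxed. We assume a Lipschitz hRMST, $p$ covariates with a density bounded below, and the usual positivity conditions. The censoring hazard is a bounded baseline times a $\beta$-Hölder relative risk, $0<\beta\le1$. We find the pointwise minimax risk up to constants. The uncensored rate $n^{-1/(p+2)}$ is attainable if and only if $\beta\ge p/(p+2)$. The threshold drops to $p/(2p+2)$ if the baseline is bounded away from zero, and to $p/(2p+4)$ if it is also known. A known baseline that is switched off for an interval after censoring has begun gives the slowest of the three rates. Hence, for $\beta<p/(p+2)$, censoring every subject more heavily can reduce the minimax risk by a power of $n$.

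**Keywords:** censoring unbiased transformation, matched pairs, minimax lower bound, non-parametric survival estimation, regression forest

## 1. INTRODUCTION

When follow-up is limited, a survival time $T\ge0$ is often summarized by its mean up to a horizon $L$. Given covariates $X=x$, this is the hRMST

$$\mu(x)=E[T\wedge L\mid X=x]=\int_0^L S(t|x)\,dt,\qquad S(t|x)=P(T\ge t\mid X=x).$$

Tian et al. (2014) and Wang and Schaubel (2018) model $\mu$ through a link function. Liu and Li (2021) avoid the link by combining a random forest with inverse probability of censoring weights. Their theory asks $\mu$ to be Lipschitz, but asks for no smoothness of $S(t|\cdot)$. In exchange, the censoring time $C$ must have hazard

$$\lambda(t)\,r(x),\tag{1}$$

with $\log r$ linear. We keep (1) and ask how rough $r$ can be.

The standard way to weaken a censoring model is a doubly robust transformation (Rubin and van der Laan, 2007; Steingrimsson et al., 2019). Sandqvist (2024) bounds its bias by the error in the censoring hazard times the error in an outcome regression, here $E[T\wedge L\mid T>t,X]$. Smoothness of $\mu$ supplies no rate for the second factor. For $\beta$-Hölder $r$, the bound is then of order $n^{-\beta/(p+2\beta)}$ even when $\lambda$ is known. It reaches the uncensored rate $n^{-1/(p+2)}$ of Stone (1980) only at $\beta=1$.

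We show that the optimal rate is faster and depends on the baseline. As an example, take $p=2$ and $\beta=1/4$, where the bound above is $n^{-1/10}$. The minimax rate is $n^{-1/6}$ for a general bounded baseline, $n^{-1/5}$ if the baseline is bounded away from zero, and $n^{-1/4}$ if it is also known. The gain comes from the subjects censored at time $t$, who reveal how the error in $r$ is associated with survival to $t$.

The closest lower bounds concern treatment effects and missing data (Robins et al., 2009; Kennedy et al., 2024; Hou and Li, 2026). From that literature and from Shen et al. (2020), we take the use of two mixtures that only nearby observations can distinguish. Our estimators also build on earlier ideas. Adding a censoring martingale integral to an unbiased response is classical (Robins and Rotnitzky, 1992), and our contribution there is the choice of integrand. Pairing within small cubes appears in Robins et al. (2008). Horowitz and Lee (2004) estimate a baseline hazard from durations that share a fixed effect, and Negahban et al. (2017) use a stationary distribution to combine pairwise comparisons.

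Section 2 constructs the estimators, section 3 states the rates, and section 4 gives the example in which more censoring helps. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material below.

## 2. ESTIMATING THE hRMST WITH A NON-PARAMETRIC RELATIVE RISK

Scale time so that $L=1$. Time integrals are over $[0,1]$ unless stated otherwise, and $\|\cdot\|$ is the maximum norm. Let $X\in[0,1]^p$, and let $T$ and $C$ be independent given $X$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=T\wedge C$ and $\delta=1\{T\le C\}$. The target is $\mu(x_0)$ at a fixed $x_0\in[0,1]^p$.

Write $\Lambda(t)=\int_0^t\lambda$, $R(t)=1\{Z\ge t\}$ and $N(t)=1\{Z\le t,\delta=0\}$. Under (1), $H_x(t)=E[R(t)\mid X=x]$ equals $S(t|x)e^{-r(x)\Lambda(t)}$, and

$$E\Big[\int f\,dN\,\Big|\,X=x\Big]=r(x)\int fH_x\,d\Lambda.\tag{2}$$

The estimators use the constants $\beta$ and $M$ of section 3. In defining and analyzing them, we rescale $(\lambda,r)$ so that $\Lambda(1)=1$, which at most replaces $M$ by $M^2$. We also take $\beta\le p/2$, lowering $\beta$ if necessary.

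### 2.1. A Bias Correction That Needs No Event-Time Model

Let $q$ be a working value for $r(x)$, and let $\Delta=r(x)-q$. Define

$$U_l=\int R\,\Lambda^le^{q\Lambda}dt,\qquad u_l=E[U_l\mid X=x]=\int S\,\Lambda^le^{-\Delta\Lambda}dt.$$

Expanding $e^{\Delta\Lambda}$ gives

$$\mu(x)=u_0+\Delta u_1+\tfrac12\Delta^2u_2+\tfrac16\Delta^3u_3+O(\Delta^4).\tag{3}$$

Thus $U_0$, the synthetic response of Leurgans (1987), has bias of order $\Delta$.

Call a baseline *persistent* if $\int\Lambda^2/\lambda\,dt<\infty$, with $0/0=0$. Call it *interrupted* if $\lambda$ vanishes on an open interval on which $\Lambda>0$. Every step function is one or the other. For a persistent baseline and $l\ge1$, Equation (2) shows that

$$V_l=\int\frac{\Lambda^le^{q\Lambda}}{\lambda}\,dN-qU_l$$

has bounded conditional variance and conditional mean $\Delta u_l$. Hence $Y=U_0+V_1$ has bias $O(\Delta^2)$ for every event-time distribution.

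### 2.2. Estimation of the Censoring Distribution

Split the data into four folds of size $\lfloor n/4\rfloor$, and put $\eta=n^{-\beta/(p+2\beta)}$.

To *match a fold at scale $\epsilon$* in a cube of side $h\ge\epsilon$, partition the cube into equal cells of side between $\epsilon/2$ and $\epsilon$. From each cell containing at least two subjects, pair the two with the smallest indices. Let $m$ be the number of pairs.

**Algorithm 1: Matched-pair baseline estimator**

1. Match one fold in $[0,1]^p$ at scale $n^{-2/(p+2\beta)}$.
2. Summing over both orderings of each pair, define
$$\hat{\mathcal A}g(v)=\frac1{2m}\sum_{(i,j)}R_j(v)\int\{g(u)-g(v)\}\,dN_i(u).$$
3. This operator generates a Markov chain on the paired subjects' censoring times in $[0,1]$. Return its stationary distribution of smallest Euclidean norm. If there are no such times, return the point mass at 1.

Let $\tilde\Lambda$ and $\hat\Lambda$ be the distribution functions obtained from folds 1 and 2. From the subjects in fold 3 with $\|X_i-x\|\le n^{-1/(p+2\beta)}$, compute

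$$\hat r(x)=\frac{\sum_iN_i(1)}{\sum_i\int R_i\,d\tilde\Lambda},$$

clipped to $[M^{-2},M^2]$. Here and below, a ratio with denominator zero is set to 1.

### 2.3. Three Estimators

The final step uses fold 4. For the first and third estimators, match this fold at scale $\epsilon$ in a subcube of side $h$ containing $x_0$. Each pair $(i,j)$ is counted once and uses $q=\hat r(X_i)$ for both members. Both ratios are clipped to $[0,1]$.

**General baseline.** Let $\hat U_l$ be $U_l$ computed with $\hat\Lambda$, and let $\hat D_j=\int R_j\,d\hat\Lambda$. Set

$$\hat\mu_1=\frac{\sum_{(i,j)}\big[\hat U_{0i}\hat D_j+\hat U_{1i}\{N_j(1)-q\hat D_j\}\big]}{\sum_{(i,j)}\hat D_j}.$$

**Unknown baseline bounded away from zero.** Divide $[0,1]$ into $\lceil1/\eta\rceil$ bins of length $\tau$. On each bin $I$, let $\tilde w=\tau/\max\{\tilde\Lambda(I),\tau/M^2\}$. With $q_i=\hat r(X_i)$ and $k_i=\tilde w\tilde\Lambda e^{q_i\tilde\Lambda}$, set

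$$\hat Y_i=\int R_ie^{q_i\hat\Lambda}dt+\int k_i\,(dN_i-q_iR_i\,d\hat\Lambda),\qquad \hat\mu_2=\sum_i\alpha_i\hat Y_i.$$

The weights $\alpha_i\ge0$ sum to one. They may depend on the covariates in fold 4 and on any data independent of the four folds. Weights from a forest grown on a separate sample are an example.

**Known persistent baseline.** With $\Gamma=U_2-V_3/3$, set

$$\hat\mu_3=\frac{\sum_{(i,j)}(Y_i\Gamma_j+Y_j\Gamma_i+V_{2i}V_{2j})}{\sum_{(i,j)}(\Gamma_i+\Gamma_j)}.$$

When the two members of a pair have the same relative risk, this combination cancels both the quadratic and the cubic term of (3).

## 3. MINIMAX RATES FOR THE hRMST

### 3.1. Matching Upper and Lower Bounds

Fix $p\ge1$, $0<\beta\le1$ and $M\ge8$.

**Assumption 1.** *$|\mu(x)-\mu(x')|\le M\|x-x'\|$.*

**Assumption 2.** *$X$ has a density of at least $1/M$ on $[0,1]^p$, and $S(1|x)\ge1/M$.*

**Assumption 3.** *On $[0,1]$, the censoring hazard is (1), with $0\le\lambda\le M$ and $\Lambda(1)\ge1/M$.*

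**Assumption 4.** *$1/M\le r\le M$ and $|r(x)-r(x')|\le M\|x-x'\|^\beta$.*

No smoothness is required of $\lambda$, of $S$, or of the covariate density. Let $\mathcal P$ be the class of laws satisfying these assumptions, and let $\mathcal P_+$ be the subclass with $\lambda\ge1/M$. For a fixed $\lambda_0$ obeying the bounds in Assumption 3, let $\mathcal P(\lambda_0)$ be the subclass with $\lambda=\lambda_0$. Define

$$\mathcal R_n(\mathcal Q)=\inf_{\hat\mu}\sup_{P\in\mathcal Q}E_P|\hat\mu-\mu(x_0)|$$

and the exponents

$$\gamma_1=\frac1{p+2}\wedge\frac{2\beta}{p+2\beta+p\beta},\qquad\gamma_2=\frac1{p+2}\wedge\frac{2\beta}{p+2\beta},\qquad\gamma_3=\frac1{p+2}\wedge\frac{4\beta}{p+4\beta+2p\beta}.$$

Implied constants depend only on $p,\beta,M$, and on $\lambda_0$ when it is fixed.

**Theorem 1.** *As $n\to\infty$:*

*(a) $\mathcal R_n(\mathcal P)\asymp n^{-\gamma_1}$, and $\mathcal R_n(\mathcal P(\lambda_0))\asymp n^{-\gamma_1}$ for every interrupted $\lambda_0$.*

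*(b) $\mathcal R_n(\mathcal P_+)\asymp n^{-\gamma_2}$.*

*(c) $\mathcal R_n(\mathcal P(\lambda_0))\asymp n^{-\gamma_3}$ for every persistent $\lambda_0$.*

*The rates are attained by suitably tuned $\hat\mu_1$, $\hat\mu_2$ and $\hat\mu_3$, respectively. The lower bounds hold even if $X$ is known to be uniform. In each case, the same order is the smallest worst-case expected length of an interval with at least 95% coverage throughout the class.*

The exponent $\gamma_k$ equals $1/(p+2)$ exactly when $\beta\ge\beta_k$, where

$$\beta_1=\frac p{p+2},\qquad\beta_2=\frac p{2p+2},\qquad\beta_3=\frac p{2p+4}.$$

In particular, if the baseline is bounded away from zero, a $1/2$-Hölder relative risk costs nothing in rate in any dimension.

For comparison, Kennedy et al. (2024) obtain the low-smoothness exponent $1/\{1+p/2+p/(4s)\}$ for a Lipschitz treatment effect, where $s$ is the average smoothness of two nuisance functions. Below the thresholds, $\gamma_1$ corresponds to $s=\beta/2$, as expected when one nuisance function has no smoothness. However, $\gamma_3$ corresponds to $s=\beta$, although the event-time law is just as unrestricted. The exponent $\gamma_2$ arises from uncertainty about the baseline, which all covariate values share.

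### 3.2. Random Forest Weights

The pseudo-outcomes $\hat Y_i$ can be used directly as responses in a forest.

**Theorem 2.** *Suppose $\beta\le p/2$. Uniformly over $\mathcal P_+$, for any weights as in section 2.3,*

$$E|\hat\mu_2-\mu(x_0)|\lesssim E\sum_i\alpha_i\|X_i-x_0\|+E\Big(\sum_i\alpha_i^2\Big)^{1/2}+n^{-2\beta/(p+2\beta)}.$$

The first two terms form the usual bound without censoring. The last is the square of the regression rate for $r$. By Theorem 1(b), it cannot be improved when $\beta<\beta_2$.

## 4. AN EXAMPLE IN WHICH MORE CENSORING HELPS

Consider two studies of the same population, with the same unknown $r$. In study A, the censoring hazard is known to be $r(x)1\{1/3\le t\le2/3\}$. In study B, it is known to be $r(x)$ throughout $[0,1]$. The studies can be coupled so that $C_B\le C_A$ for every subject. Every event observed in B is then also observed in A.

The first baseline is interrupted and the second is persistent, so Theorem 1 gives the following.

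**Corollary 1.** *Under Assumptions 1–4 with $\beta<p/(p+2)$, the ratio of the minimax risk in study A to that in study B has order $n^{\gamma_3-\gamma_1}\to\infty$.*

For $p=2$ and $\beta=1/4$, the risks have orders $n^{-1/6}$ and $n^{-1/4}$. Study B remains better, with rate $n^{-1/5}$, even if its baseline is known only to lie between $1/M$ and $M$. The analyst of study A cannot recreate study B by discarding follow-up, because doing so requires knowledge of $r$.

## 5. DISCUSSION

Log-linearity in the censoring model of Liu and Li (2021) can be replaced by a weak Hölder condition with no loss in the minimax rate. Theorem 1 gives the exact point at which a loss begins, and its size beyond that point.

The lower bounds use event-time laws that oscillate in $x$ while their restricted means vary slowly. They need not hold if the whole survival function is assumed smooth in $x$. These laws have bounded densities on $(0,1)$ and an atom at the horizon. In part (a), they also have an atom at zero when censoring starts immediately, which is not the case in section 4.

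The estimators are tuned with $\beta$ and $M$, and we do not address adaptation or limit distributions. The rate for a known baseline that is neither persistent nor interrupted also remains open.

## SUPPLEMENTARY MATERIAL

Throughout, $n$ is sufficiently large and $c$ denotes a positive constant.

### S1. Preliminary Estimators

The assumptions give $H_x\ge c$ on $[0,1]$. If $y$ lies in a fixed bounded interval and $D\ge c$, then a ratio clipped to that interval satisfies

$$|\mathrm{clip}(\hat F/\hat D)-y|\lesssim|\hat F-y\hat D|+|\hat D-D|.\tag{4}$$

This follows by treating $\hat D\ge c/2$ and $\hat D<c/2$ separately.

**Lemma 1.** *If $\epsilon\le h$ and $n\epsilon^p\le1$, then $P(m<cm_*)\lesssim1/m_*$, where $m_*=n^2h^p\epsilon^p$.*

*Proof.* There are at least $(h/\epsilon)^p$ cells, and each supplies a pair with probability at least $c(n\epsilon^p)^2$. Hence $Em\gtrsim m_*$. Increasing functions of distinct multinomial counts have non-positive covariance (Joag-Dev and Proschan, 1983), so $\mathrm{Var}(m)\le Em$. Apply Chebyshev's inequality. ∎

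**Lemma 2.** *Uniformly over $\mathcal P$ and over fixed measurable $f$ with $|f|\le1$,*

$$E\Big\{\int f\,d(\hat\Lambda-\Lambda)\Big\}^2\lesssim\eta^4.$$

*The same holds for $\tilde\Lambda$.*

*Proof.* In Algorithm 1, $\epsilon^\beta=\eta^2$, $m_*=\eta^{-4}$ and $n\epsilon^p\le1$. Condition on the covariates. By Lemma 1, we may assume $m\ge c\eta^{-4}$. Define

$$Q(u,v)=\frac1{2m}\sum_{(i,j)}\frac{r(X_i)+r(X_j)}2H_{X_i}(u)H_{X_j}(v),$$

$$\mathcal Ag(v)=\int\{g(u)-g(v)\}Q(u,v)\,d\Lambda(u),$$

where the sum is over both orderings. The kernel $Q$ is symmetric, bounded, and at least some constant $c_0>0$.

By (2) and Assumption 4, $\|E\hat{\mathcal A}g-\mathcal Ag\|_\infty\lesssim\eta^2\|g\|_\infty$. Also, $\hat{\mathcal A}g$ is a combination, with bounded coefficients, of four processes of the form $m^{-1}\sum_k\xi_k1\{Z_k\ge v\}$. In each, the vectors $(\xi_k,Z_k)$ are independent and the $\xi_k$ are bounded. After symmetrization and sorting by $Z_k$, the supremum of such a centered process is controlled by a maximum of partial sums. Doob's inequality bounds its second moment by $O(1/m)$. Therefore

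$$E\|\hat{\mathcal A}g-\mathcal Ag\|_\infty^2\lesssim\eta^4\|g\|_\infty^2.\tag{5}$$

Let $\bar f=f-\int f\,d\Lambda$, and let $\mathcal A'$ be the Markov generator with kernel $Q-c_0$. Set

$$g=-\int_0^\infty e^{-c_0s}e^{s\mathcal A'}\bar f\,ds.$$

Then $\|g\|_\infty\le2/c_0$ and $(\mathcal A'-c_0)g=\bar f$. Integrating against $d\Lambda$ and using symmetry gives $\int g\,d\Lambda=0$. Hence $\mathcal Ag=\bar f$ everywhere. Stationarity of $\hat\Lambda$ now yields

$$\int f\,d(\hat\Lambda-\Lambda)=\int\mathcal Ag\,d\hat\Lambda=\int(\mathcal A-\hat{\mathcal A})g\,d\hat\Lambda.$$

Since $g$ depends on the data only through the covariates, (5) applies. ∎

**Lemma 3.** *Uniformly over $\mathcal P$ and $x$, $E\{\hat r(x)-r(x)\}^4\lesssim\eta^4$.*

*Proof.* By a binomial tail bound, the neighborhood of $x$ contains at least $c\eta^{-2}$ subjects, except with probability $O(\eta^4)$. Condition on such covariates. Let $\bar H$ be the average of their $H_{X_i}$, and put $D=\int\bar H\,d\Lambda\ge c$.

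By (2), the averaged numerator has mean $r(x)D+O(\eta)$. Given $\tilde\Lambda$, the averaged denominator has mean $\int\bar H\,d\tilde\Lambda$. Both centered averages have fourth moment $O(\eta^4)$. Finally, $|\int\bar H\,d(\tilde\Lambda-\Lambda)|\le1$, so its fourth moment is $O(\eta^4)$ by Lemma 2. Apply (4). ∎

### S2. Upper Bounds

Let $E_0$ denote expectation given folds 1–3 and the covariates of fold 4. Lemmas 2 and 3 are applied conditionally on those covariates.

**Proof of Theorem 2.** Fix $i$, and write $H=H_{X_i}$, $S=S(\cdot|X_i)$ and $\Delta=r(X_i)-q_i$. By (2),

$$E_0\hat Y_i=\int He^{q_i\hat\Lambda}dt+\Delta\int k_iH\,d\Lambda-q_i\int k_iH\,d(\hat\Lambda-\Lambda).$$

By Lemma 2, the first term differs from $u_0$ by $O(\eta^2)$ in $L^1$. The third term is $O(\eta^2)$ in $L^1$, because $k_iH$ is bounded and independent of $\hat\Lambda$.

For the second term, put $w=\tau/\Lambda(I)$ on each bin $I$. Since $\Lambda(I)\ge\tau/M^2$,

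$$|\tilde w-w|\lesssim|\tilde\Lambda(I)-\Lambda(I)|/\tau,$$

which is $O(\eta)$ in $L^2$. Thus $\int k_iH\,d\Lambda$ differs from $\int S\Lambda e^{-\Delta\Lambda}w\,d\Lambda$ by $O(\eta)$ in $L^2$. The measures $w\,d\Lambda$ and $dt$ give every bin the same mass $\tau$, and $S\Lambda e^{-\Delta\Lambda}$ has uniformly bounded variation. The last integral is therefore $u_1+O(\eta)$.

The Cauchy–Schwarz inequality, Lemma 3 and (3) now give

$$E|E_0\hat Y_i-\mu(X_i)|\lesssim\eta^2,$$

also conditionally on the weights and the covariates of fold 4. The $\hat Y_i$ are bounded and conditionally independent. Their variance bound and Assumption 1 supply the other two terms. ∎

**Proof of the upper bounds in Theorem 1.** The Hölder classes are nested, so for $\hat\mu_k$ we replace $\beta$ by $\beta\wedge\beta_k\le p/2$. Intervals of the stated length follow from the risk bounds by Markov's inequality.

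Part (b) follows from Theorem 2, with equal weights on the subjects within $n^{-1/(p+2)}$ of $x_0$, or on all subjects if there are none.

For (a), take $h=n^{-\gamma_1}$ and $\epsilon=h^{1/\beta}$. For (c), take $h=n^{-\gamma_3}$ and $\epsilon=h^{1/(2\beta)}$. In both cases,

$$\epsilon\le h,\qquad m_*=h^{-2},\qquad n\epsilon^p=1/(nh^{p+2})\le1.$$

By Lemma 1, we may assume $m\ge ch^{-2}$. The pairs contribute conditionally independent terms with bounded variance. Hence the averaged numerator and denominator are within $O(h)$, in $L^1$, of their $E_0$-means. By (4), it remains to examine these means. Within a pair, $|\Delta_i-\Delta_j|\lesssim\epsilon^\beta$ and $E(\Delta_i^4+\Delta_j^4)\lesssim\eta^4+\epsilon^{4\beta}$.

*Part (a).* Replacing $\hat\Lambda$ by $\Lambda$ changes each mean by at most a constant times

$$\int|\hat\Lambda-\Lambda|\,dt+\Big|\int H_{X_j}\,d(\hat\Lambda-\Lambda)\Big|,$$

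which is $O(\eta^2)$ in $L^1$. After this replacement, a denominator term has mean $D_j=\int H_{X_j}d\Lambda\ge c$. By (2) and (3), the corresponding numerator term has mean

$$D_j(u_{0i}+\Delta_ju_{1i})=D_j\{\mu(X_i)+(\Delta_j-\Delta_i)u_{1i}+O(\Delta_i^2)\}.$$

The risk is therefore $O(h+\epsilon^\beta+\eta^2)=O(h)$.

*Part (c).* Put $g_i=E_0\Gamma_i=u_{2i}-\Delta_iu_{3i}/3$. By (3),

$$B_i:=\mu(X_i)-E_0Y_i=\tfrac12\Delta_i^2u_{2i}+\tfrac16\Delta_i^3u_{3i}+O(\Delta_i^4).$$

A numerator term has mean $\mu(X_i)g_j+\mu(X_j)g_i-\Omega_{ij}$, where

$$\begin{aligned}\Omega_{ij}&=B_ig_j+B_jg_i-\Delta_i\Delta_ju_{2i}u_{2j}\\&=\tfrac12(\Delta_i-\Delta_j)^2u_{2i}u_{2j}+\tfrac16(\Delta_i^2-\Delta_j^2)(\Delta_iu_{3i}u_{2j}-\Delta_ju_{3j}u_{2i})+O(\Delta_i^4+\Delta_j^4).\end{aligned}$$

The middle term is $O\{|\Delta_i-\Delta_j|(\Delta_i^2+\Delta_j^2)\}$. Hence

$$|\Omega_{ij}|\lesssim(\Delta_i-\Delta_j)^2+\Delta_i^4+\Delta_j^4.$$

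Since $u_{2i},u_{2j}\ge c$, the average of $g_i+g_j$ is bounded below unless the average of $|\Delta_i|+|\Delta_j|$ exceeds a fixed constant. By Jensen's and Markov's inequalities, this event has probability $O(\eta^4+\epsilon^{4\beta})$. The risk is therefore $O(h+\epsilon^{2\beta}+\eta^4)=O(h)$. ∎

### S3. A Testing Lemma

From now on, $X$ is uniform and we do not normalize $\Lambda(1)$. Let $\chi(y)=\min\{1,(2-2\|y\|)_+\}$. With independent $\omega_j$ uniform on $[0,2\pi]$, define the random phase

$$\Theta(x)=\sum_{j\in\mathbb Z^p}\omega_j\chi(x/\epsilon-j).$$

At every $x$, some coefficient equals 1, so $\Theta(x)$ is uniform modulo $2\pi$. The field has Lipschitz constant $O(1/\epsilon)$. Its restrictions to sets at mutual distance at least $2\epsilon$ are independent. Let $\Theta'$ be an independent copy, and let $\mathbb E$ average over both fields.

For $\sigma=\pm1$, let $P_{\sigma,x}$ be a conditional law of $(Z,\delta)$ determined by $(x,\Theta(x),\Theta'(x))$. Let $\bar P_\sigma$ be the resulting mixture law of the whole sample. Let $P_{0,x}$ be a reference law determined by $(x,\Theta(x))$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

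**Lemma 4.** *Let $\rho\le1$, let $K$ be fixed, and let $\mathcal B\subset[0,1]^p$ have volume $v$. Suppose that:*

*(i) $P_{+,x}=P_{-,x}$ for $x\notin\mathcal B$.*

*(ii) $\mathbb EP_{+,x}=\mathbb EP_{-,x}$ for all $x$.*

*(iii) $dP_{\sigma,x}/dP_{0,x}=1+\xi_{\sigma,x}$, with $|\xi_{\sigma,x}|\le K\sqrt\rho$ and $|\mathbb E[\xi_{\sigma,x}\mid\Theta]|\le K\rho$.*

*If $n\epsilon^p\to0$, then $d_H^2(\bar P_+,\bar P_-)\lesssim\rho^2n^2v\epsilon^p$, with a constant depending only on $K$ and $p$.*

*Proof.* Condition on the covariates, and join two subjects when their distance is less than $2\epsilon$. Both mixtures factor over the connected components. By (i) and (ii), the factors agree on singletons and on components that miss $\mathcal B$.

On a component of size $k$, expanding the product and using (iii) gives

$$\Big|\mathbb E\Big[\prod_i(1+\xi_{\sigma,X_i})\,\Big|\,\Theta\Big]-1\Big|\le kK\rho+\sum_{l\ge2}\binom klK^l\rho^{l/2}\le(1+K)^k\rho.$$

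Both factors thus have densities within $(1+K)^k\rho$ of 1 relative to $\mathbb E\bigotimes_iP_{0,X_i}$. Their squared Hellinger distance is at most $4(1+K)^{2k}\rho^2$.

Counting spanning trees rooted in $\mathcal B$, the expected number of components of size $k$ that meet $\mathcal B$ is at most

$$\binom nkk^{k-1}v(4\epsilon)^{p(k-1)}\le e^knv\{n(4\epsilon)^p\}^{k-1}.$$

Squared Hellinger distance is subadditive over products. Average over the covariates and sum the geometric series over $k\ge2$. ∎

### S4. Lower Bounds

In each construction, $\mu(x_0)$ takes a non-random value $\mu_\sigma$ under sign $\sigma$. We arrange that $|\mu_+-\mu_-|\asymp\rho$ and $d_H^2(\bar P_+,\bar P_-)\le1/4$. The total variation distance is then at most $1/2$, so every estimator has worst-case risk at least $|\mu_+-\mu_-|/4$. Every uniformly valid 95% interval contains both values with $\bar P_+$-probability at least $0.4$, which gives the bound on length.

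We take $T\le1$, placing the remaining mass $S(1)$ at 1. If $F$ is the law of $T$, the observed law is

$$e^{-r\Lambda}dF\ \text{ on }\{\delta=1\},\qquad\lambda rSe^{-r\Lambda}dt\ \text{ on }\{\delta=0\}.\tag{6}$$

It is determined linearly by $H$ and $\lambda rH$. Thus (ii) holds if $\mathbb EH$ and $\lambda\mathbb E[rH]$ do not depend on $\sigma$. Let $S_0(t)=1-t/2$, and let $a>0$ be a small fixed constant.

**The uncensored rate.** For any admissible baseline, take $r=1$ and

$$S=S_0+\sigma a(\rho-\|x-x_0\|)_+\psi,$$

where $\psi$ is smooth, compactly supported in $(0,1)$, and integrates to 1. By (6), the squared Hellinger distance between the samples is $O(n\rho^{p+2})$. This gives the lower bound $n^{-1/(p+2)}$ in every class.

It remains to treat $\beta<\beta_k$. For a small constant $c_1$, Model $k$ below uses $\rho=c_1n^{-\gamma_k}$ and the following choices.

| Model | $\epsilon$ | Amplitude $b(x)$ | Volume of $\mathcal B=\{b>0\}$ |
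|---|---|---|---|
| 1 | $n^{-\gamma_1/\beta}$ | $(\rho-\lVert x-x_0\rVert)_+$ | $\le(2\rho)^p$ |
| 2 | $n^{-\gamma_2/\beta}$ | $\rho$ | $1$ |
| 3 | $n^{-\gamma_3/(2\beta)}$ | $\rho^{-1/2}(\rho-\lVert x-x_0\rVert)_+$ | $\le(2\rho)^p$ |

In every row, $\epsilon\le\rho$, $n\epsilon^p\to0$ and $\rho^2n^2v\epsilon^p\lesssim c_1^2$. In every model, $r-1$ is $b(x)$ times a bounded Lipschitz function of the phases. Hence

$$|r(x)-r(x')|\lesssim\|b\|_\infty\min\{1,\|x-x'\|/\epsilon\}\lesssim\sqrt{c_1}\,\|x-x'\|^\beta.$$

For small $c_1$, Assumption 4 holds and the bound in Lemma 4 is at most $1/4$. Condition (i) is immediate in each model. We check the remaining conditions, suppressing the argument $x$.

**Model 1: an interrupted baseline.** Suppose $\lambda_0=0$ and $\Lambda_0=\ell>0$ on an open interval $J\subset(0,1)$. Take $\psi$ as above, supported in $J$. Let $t_0=\max\{t:\Lambda_0(t)=0\}$, and let $\kappa(t)=P(T'\ge t)$ for $T'$ uniform on $[0,t_0]$, with $T'=0$ if $t_0=0$. Put

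$$A=\tfrac12(1+a\cos\Theta),\qquad W=\cos(\Theta+a\sin\Theta),\qquad\vartheta(y)=\frac{\mathbb E[Ae^{-y\ell W}]}{\mathbb E[e^{-y\ell W}]}.$$

A change of variables shows that, for every bounded $f$,

$$\mathbb E[Af(W)]=\frac1{4\pi}\int_0^{2\pi}f(\cos u)\,du=\mathbb E[Af(-W)].\tag{7}$$

On the other hand, $\mathbb EW=-\mathbb E[\sin\Theta\,\sin(a\sin\Theta)]<0$. Therefore $\vartheta'(0)=\ell\,\mathbb EW/2\ne0$. Since $\vartheta$ is a weighted mean of $A$, and $\vartheta'$ is $-\ell$ times the corresponding covariance of $A$ and $W$, we also have $|\vartheta-A|\le a$ and $|\vartheta'|\le a\ell$.

Define $r=1+\sigma bW$ and

$$S=AS_0+(1-A)\kappa+\big(\tfrac34-\tfrac{t_0}2\big)\{\vartheta(\sigma b)-A\}\psi.$$

For small $a$, this is a survival function with $S(1)\ge1/8$ and with density bounded below on $(0,1)$. Its integral is

$$\mu(x)=\tfrac{t_0}2+\big(\tfrac34-\tfrac{t_0}2\big)\vartheta(\sigma b(x)).$$

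Hence Assumption 1 holds and $|\mu_+-\mu_-|\asymp\rho$.

For (ii), consider the three terms of $S$. The contributions of the first to $\mathbb EH$ and $\lambda_0\mathbb E[rH]$ are free of $\sigma$ by (7). The second is supported where $\Lambda_0=0$, so its contributions do not involve $r$. The third is supported in $J$, where $\lambda_0=0$, and it contributes zero to $\mathbb EH$ by the definition of $\vartheta$.

For (iii), use the reference law obtained by setting $b=0$. By (6), the likelihood ratio is $1+O(\rho)$. Since $\mathcal P(\lambda_0)\subset\mathcal P$, both lower bounds in (a) follow.

**Model 2: an unknown positive baseline.** Let $W=\cos\Theta$. Let $\phi=\psi_1-\psi_2$, where $\psi_1$ and $\psi_2$ are smooth probability densities compactly supported in $(0,1/2)$ and $(1/2,1)$. For $\sigma=+1$, take

$$\lambda=1,\qquad r=1+\rho W,\qquad S=S_0+aW\phi.$$

Let $\bar H=\mathbb EH$ and $\bar K=\mathbb E[rH]$ under this choice. Neither depends on $x$. For $\sigma=-1$, take

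$$\lambda_-=\bar K/\bar H,\qquad r=1,\qquad S=\bar He^{\Lambda_-}+aW\phi.$$

Condition (ii) holds because $\mathbb EW=0$.

All these functions are smooth in $(t,\rho)$, both survival functions equal 1 at zero, and the two specifications coincide at $\rho=0$. For small $a$, they are therefore valid, and (iii) holds with the reference law at $\rho=0$. Both have constant hRMST, so they belong to $\mathcal P_+$.

Since $\mathbb EW^2=1/2$,

$$\bar H=e^{-t}\big(S_0-\tfrac12a\rho t\phi\big)+O(\rho^2),\qquad\lambda_-=1+\frac{a\rho\phi}{2S_0}+O(\rho^2).$$

Substituting and changing the order of integration gives

$$\mu_--\mu_+=\frac{a\rho}2\int\phi(t)\Big\{\frac{\int_t^1S_0(u)\,du}{S_0(t)}-t\Big\}dt+O(\rho^2).$$

The function in braces equals $S_0(t)-1/\{4S_0(t)\}-t$, which is strictly decreasing. The integral is thus positive, which proves the lower bound in (b).

**Model 3: a known baseline.** The functions $1,\Lambda_0,\Lambda_0^2$ are linearly independent on $(0,1)$, because $\Lambda_0$ is continuous and non-constant. Hence there are smooth $\phi_0,\phi_1,\phi_2$, compactly supported in $(0,1)$, with $\int\phi_k\Lambda_0^l\,dt=l!\,1\{k=l\}$ for $0\le k,l\le2$. It follows that

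$$m_k(y):=\int\phi_ke^{y\Lambda_0}dt=y^k+O(|y|^3).$$

Put $W=\cos\Theta$, $\Delta=b(1+\sigma W)\cos\Theta'$ and $\theta=ab^2/2$. For deterministic coefficients $a_1(x),a_2(x)$ chosen below, define

$$\zeta=\frac{\sigma\theta-W\{a_1m_1(\Delta)+a_2m_2(\Delta)\}}{m_0(\Delta)},\qquad\Phi=W(a_1\phi_1+a_2\phi_2)+\zeta\phi_0.$$

Set $r=1+\Delta$ and $S=S_0+\Phi e^{\Delta\Lambda_0}$. Then $\mu=3/4+\sigma\theta$ exactly. This function is $a$-Lipschitz, and $\mu_+-\mu_-=a\rho$.

We choose $a_1,a_2$ so that $\mathbb E\zeta=\mathbb E[\Delta\zeta]=0$. The law of $(\sigma W,\Delta)$ does not depend on $\sigma$, so these two linear equations are the same for both signs. We have

$$\mathbb EW=\mathbb E\Delta=\mathbb E[W\Delta]=0,\qquad\mathbb E[\sigma W\Delta^2]=b^2/2.$$

For $b>0$, dividing the equations by $b^2/2$ puts them in the form

$$\{I_2+O(b)\}\binom{a_2}{a_1}=a\binom{1+O(b)}{O(b)}.$$

They have a unique solution, and it satisfies $|a_1|+|a_2|\le2a$. Where $b=0$, take $(a_2,a_1)=(a,0)$. For small $a$, we then have $S(0)=1$, $S(1)=1/2$ and $1/4\le-S'\le3/4$ almost everywhere. Thus every realization belongs to $\mathcal P(\lambda_0)$.

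By construction, $\mathbb E\Phi=\mathbb E[\Delta\Phi]=0$. Since

$$H=e^{-\Lambda_0}(S_0e^{-\Delta\Lambda_0}+\Phi)$$

and the law of $\Delta$ is free of $\sigma$, condition (ii) follows.

For (iii), define $P_{0,x}$ by setting $\Delta=\theta=0$ while keeping $W,a_1,a_2$. By (6), the likelihood ratio is a function of $(\Delta,\theta)$ with uniformly bounded first and second derivatives. It therefore equals $1+\Delta z+O(\rho)$, where $z$ is bounded and does not depend on $\Theta'$. Finally, $|\Delta|\le2\sqrt\rho$ and $\mathbb E[\Delta\mid\Theta]=0$. This verifies (iii), proves the lower bound in (c), and completes the proof of Theorem 1. ∎
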